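\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathcal R}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\fsl}{{\mathfrak{sl}}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\begin{document}
\title{Sharp bounds for removing the commutation conditions in the local non-autonomous linearizability problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

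\begin{abstract}
Sklyar and Ignatovich test a non-autonomous single-input affine system in $\R^n$ for linearizability by checking that it has the invariants of a linear system and that $n(n-1)/2$ Lie brackets vanish. We determine how far the second requirement can be weakened, for $C^\infty$ systems near a point where the controllability matrix is nonsingular. Let $G$ be the differential Galois group of the linear equation whose coefficients are the invariants, and let $n\ge3$. If $G\supseteq SL_n$, then no bracket has to be checked for systems that are polynomial in time or are given by elementary functions. More precisely, an analytic non-linearizable system with such invariants cannot be built from time, the invariants and functions of the state by successive differential field extensions of transcendence degree at most $n-2$. Degree $n-1$ is attained, and for every other group degree $n-2$ is enough. If nothing is assumed about $G$, the least number of bracket identities that can replace the commutation conditions is exactly $\lfloor n/2\rfloor$, even when coefficients polynomial in time are allowed.
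\end{abstract}

\section{Introduction}

The question of when a change of coordinates makes a control system linear goes back to A.~Krener \cite{Krener}, and its answers are stated in terms of Lie brackets. For a smooth autonomous system $\dot x=a(x)+b(x)u$ in $\R^n$, near an equilibrium with a controllable linear approximation, the classical condition is that the $n$ brackets $[b,\mathrm{ad}_a^jb]$, $j=1,3,\ldots,2n-1$, vanish \cite[Ch.~5]{NS}. Systems of class $C^1$ were treated in \cite{SSI}.

K.~Sklyar and S.~Ignatovich \cite{S,SI} extended this theory to systems
\begin{equation}\label{af}
\dot x=a(t,x)+b(t,x)u,\qquad x\in\R^n,\ u\in\R.
\end{equation}
They attach to \eqref{af} certain functions $\gamma_1,\ldots,\gamma_n$, called invariants. Their linearizability criterion \cite[Theorem~4]{SI}, later applied to time-optimal control in \cite{SI2}, has two parts besides a rank condition. First, the invariants must depend on $t$ only and must be those of a linear system with analytic matrices. Second, $n(n-1)/2$ Lie brackets must vanish.

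We ask how much of the second part is needed once the first is known to hold. We consider $C^\infty$ systems, locally, near a point where the rank condition is satisfied. The answer is governed by the differential Galois group $G$ of the linear equation of order $n$ with coefficients $\gamma_i(t)$. This is the equation whose singular points are studied in \cite{SI}.

Let $n\ge3$ and $G\supseteq SL_n(\CC)$, which is the typical case (Remark~\ref{generic}). We prove that \emph{all the commutation conditions are then redundant} if the system is polynomial in $t$ or is given by elementary functions. They are not redundant for arbitrary analytic systems, but every counterexample has to be complicated. We measure this by the \emph{level} of a system, which is, roughly, the order of the differential equations that must be solved to write down its dependence on time. The least level of an analytic counterexample turns out to be exactly $n-1$. If $G\not\supseteq SL_n(\CC)$, there is always a counterexample of smaller level, so the assumption on $G$ is sharp too. We also settle the case $n=2$. Finally, we count the bracket identities needed when the level is not restricted: one if $G\supseteq SL_n(\CC)$, and $\lfloor n/2\rfloor$ if the same identities must work for all invariants.

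We know of no earlier result that deduces the commutation conditions from the invariants, but our tools have a long history. The level is adapted from the towers of fields used by K.~Nishioka \cite{Nish}. J.~Freitag, L.~Jimenez and J.~Nagloo \cite[Theorem~C]{FJN}, strengthening results of M.~Singer, found the threshold $n-1$ for \emph{solving} a linear equation with group $GL_n$ in such towers; Lemma~\ref{persist} below is a variant of that fact. It does not by itself give our bound, because the coefficients of a non-linearizable system need not involve any solution of the linear equation (Example~\ref{airy}). The main new step is Lemma~\ref{key}. Its proof uses Lie derivatives of K\"ahler differentials, as in the work of J.~Ax \cite{Ax} and M.~Rosenlicht \cite{Ros}. Related uses of Galois groups, for frames with constant structure coefficients and for Ax--Schanuel theorems, can be found in \cite{BC,BCFN}.

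Section~\ref{back} states the problem. In Section~\ref{gal} we study how the Galois group acts on first integrals of the drift. Section~\ref{main} contains the lower bound on the level and the examples attaining it. In Section~\ref{count} we count the commutation conditions.

\section{Background and statement of the problem}\label{back}

Throughout, $n\ge2$ and $a,b\in C^\infty(J\times Q)$, where $J$ is an open interval and $Q\subset\R^n$ is a domain. We identify vector functions with vector fields, that is, with derivations, and put
\begin{displaymath}
D=\partial_t+\sum_{i=1}^na_i\partial_{x_i},\qquad
\RR\varphi=[D,\varphi]=\varphi_t+\varphi_xa-a_x\varphi .
\end{displaymath}
The controllability matrix is $R=(b,\RR b,\ldots,\RR^{n-1}b)$.

\begin{dfn}[cf.~\cite{S,SI}]
Let $\gamma=(\gamma_1,\ldots,\gamma_n)^\top$ be real analytic on $J$. The system \eqref{af} \emph{has invariants $\gamma$} if
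\begin{equation}\label{inv}
\det R(t,x)\ne0,\qquad \RR^nb(t,x)=R(t,x)\gamma(t),\qquad (t,x)\in J\times Q.
\end{equation}
The system is \emph{linearizable near $(t_0,x_0)$} if, in a neighborhood of this point, a smooth change of variables $z=F(t,x)$ with $\det F_x\neq0$ takes it to a system $\dot z=A(t)z+\beta(t)u$ with analytic $A$ and $\beta$.
\end{dfn}

The \emph{commutation conditions} of \cite{S,SI,SI2} are
\begin{equation}\label{comm}
[\RR^jb,\RR^lb]=0,\qquad 0\le j<l\le n-1.
\end{equation}
In those papers $R$ may degenerate, and $\gamma$ may have poles, at finitely many instants. Once \eqref{comm} is proved away from these instants, it holds at them by continuity, so we leave them out. We make no claim about extending the change of variables through them or to the whole of $Q$.

\textbf{Completeness Problem.} \emph{Find the invariants $\gamma$ and the classes of systems for which \eqref{inv} alone implies \eqref{comm}. When it does not, find how many bracket identities have to be added.}

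We first restate \eqref{inv} and \eqref{comm} in terms of a frame. Fix a point $(t_0,x_0)$. Let $\Gamma(t)$ be the matrix with columns $e_2,\ldots,e_n,\gamma(t)$, and define $Y(t)$ by
\begin{equation}\label{Y}
\dot Y=Y\Gamma,\qquad Y(t_0)=I.
\end{equation}
If $y=Ye_1$, then $Y=(y,\dot y,\ldots,y^{(n-1)})$, and the components of $y$ form a basis of solutions of
\begin{equation}\label{ode}
w^{(n)}=\gamma_1(t)w+\gamma_2(t)\dot w+\cdots+\gamma_n(t)w^{(n-1)}.
\end{equation}
For a matrix function $X(t,x)$ we denote its columns by $X_1,\ldots,X_n$ and write $X_v=\sum_jv_jX_j$.

\begin{lem}\label{frame}
The system \eqref{af} has invariants $\gamma$ if and only if $b=Xy$ for a nonsingular matrix $X(t,x)$ whose columns commute with $D$. In this case $X=RY^{-1}$, and the following are equivalent near $(t_0,x_0)$: the system is linearizable; the conditions \eqref{comm} hold; the fields $X_1,\ldots,X_n$ commute.
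\end{lem}

\emph{Proof.} Applying $\RR$ column by column, we can write the equality in \eqref{inv} as $\RR R=R\Gamma$. By \eqref{Y}, this gives $\RR(RY^{-1})=0$. Conversely, if $b=Xy$ and $\RR X=0$, then $\RR^jb=Xy^{(j)}$ for all $j$, whence $R=XY$ and \eqref{inv} follows.

Since $Y$ depends on $t$ only, \eqref{comm} holds exactly when the $X_j$ commute. In that case $D,X_1,\ldots,X_n$ is a commuting frame. Its dual coframe is closed, so it has the form $dt,dz_1,\ldots,dz_n$ locally, and the system becomes $\dot z=y(t)u$. Conversely, for a linear system the fields $\RR^jb$ do not depend on the state. Hence they commute, and this property is preserved by changes of variables.
\qed

Define the structure tensor $T=(T_{ij}^l)$ of the frame by
\begin{equation}\label{T}
[X_i,X_j]=\sum_{l=1}^nT^l_{ij}X_l .
\end{equation}
Linearizability means that $T=0$. The Jacobi identity gives $DT^l_{ij}=0$, so the components of $T$ are first integrals of the drift.

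Now we define the level. Let $\cU$ be the field of fractions of the ring of formal series $\CC[[t-t_0,x-x_0]]$, and let $\cM\subset\cU$ be the field of fractions of $\CC[[x-x_0]]$. A smooth function is represented in $\cU$ by its Taylor series. The embedding $\cU\subset\cM((t-t_0))$ shows that the kernel of $\partial_t$ in $\cU$ is $\cM$. In the same way, the common kernel of all $n+1$ partial derivatives is $\CC$. By a \emph{differential field} we mean a subfield of $\cU$ closed under these derivatives. Let $\cK_0$ be the field generated over $\CC(t)$ by the $\gamma_i$ and all their derivatives. For rational invariants, $\cK_0=\CC(t)$.

\begin{dfn}\label{level}
A system with invariants $\gamma$ \emph{has level at most $r$ at $(t_0,x_0)$} if there is a tower of differential fields
\begin{equation}\label{tower}
\cM\cK_0=\cF_0\subset\cF_1\subset\cdots\subset\cF_m\subset\cU,\qquad
\trdeg(\cF_i/\cF_{i-1})\le r,
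\end{equation}
such that $\cF_m$ contains the Taylor series of all components of $a$ and $b$. Here $\cM\cK_0$ is the compositum, and the length $m$ is arbitrary.
\end{dfn}

\begin{rem}\label{elem}\rm
A system that is polynomial in $t$, with arbitrary smooth functions of $x$ as coefficients, has level $0$ at every point. Call a system \emph{elementary} if its components are obtained from $t$, the $\gamma_i$ and arbitrary smooth functions of $x$ by finitely many arithmetic operations and compositions with analytic functions $\phi$ of one variable that satisfy algebraic differential equations of the first order. Such functions include powers, $\exp$, $\log$, the trigonometric functions and their inverses. Adjoining all $\phi^{(j)}(f)$, $j\geq0$, to a differential field containing $f$ gives a differential field and raises the transcendence degree by at most one. Thus an elementary system has level at most $1$ at every point.
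\end{rem}

\section{The Galois group and first integrals of the drift}\label{gal}

Let $\cF\supset\cK_0$ be a differential field. Then $\cF(Y)$ is a Picard--Vessiot extension of $\cF$ for the equations $Y_t=Y\Gamma$, $Y_{x_i}=0$, with constants $\CC$. We use the following standard facts; see \cite[Ch.~1 and Appendix~D]{PS}.

(G1) Every automorphism of $\cF(Y)$ over $\cF$ that commutes with the partial derivatives has the form $\sigma_g$, where $\sigma_gY=g^{-1}Y$. The matrices $g$ that occur form an algebraic subgroup $G(\cF)\subset GL_n(\CC)$ of dimension $\trdeg(\cF(Y)/\cF)$. If $\cF\subset\cF'$, then $G(\cF')\subset G(\cF)$.

(G2) For every $N$ in the Lie algebra of $G(\cF)$ there is a derivation $\delta_N$ of $\cF(Y)$ that vanishes on $\cF$ and satisfies $\delta_NY=-NY$.

Checking on $\cF$ and on $Y$, one sees that $\delta_N$ commutes with the partial derivatives, depends linearly on $N$, and satisfies $\delta_N\sigma_g=\sigma_g\delta_{g^{-1}Ng}$.

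Put $\cK=\cK_0(Y)$. The group $G=G(\cK_0)$ is the differential Galois group of the equation \eqref{ode}. It is determined by $\gamma$, up to a conjugation when $t_0$ is changed.

\begin{dfn}
The group $G$ is \emph{large} if either $n\ge3$ and $G\supseteq SL_n(\CC)$, or $n=2$ and $G=GL_2(\CC)$.
\end{dfn}

We shall use twice the following observation. Suppose that a derivation of a field containing $\cK$ restricts to $d/dt$ on $\cK$. Then \emph{its kernel is linearly disjoint from $\cK$ over $\CC$}. Indeed, let $\sum_if_i\kappa_i=0$, where the $f_i$ lie in the kernel and the $\kappa_i\in\cK$ are linearly independent over $\CC$. Differentiating, we get $\sum_if_i\kappa_i^{(j)}=0$ for all $j$. The Wronskian of the $\kappa_i$ is nonzero, so all $f_i$ vanish.

\begin{lem}\label{persist}
Let $G$ be large, and let \eqref{tower} be a tower with $r=n-2$. Then $G(\cF_m)\supseteq SL_n(\CC)$. If $n=2$, then $G(\cF_m)=GL_2(\CC)$.
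\end{lem}

\emph{Proof.} The observation, applied to $\partial_t$, shows that $\cM$ and $\cK$ are linearly disjoint over $\CC$. Hence each $\sigma_g$, $g\in G$, extends to $\cM\cK$ as the identity on $\cM$, and $G(\cF_0)=G$. Next,
\begin{displaymath}
\trdeg(\cF_i(Y)/\cF_i)\ge\trdeg(\cF_{i-1}(Y)/\cF_{i-1})-(n-2),
\end{displaymath}
so $G(\cF_i)$ has codimension at most $n-2$ in $G(\cF_{i-1})$. If the latter group contains $SL_n$, then $G(\cF_i)\cap SL_n$ has codimension at most $n-2$ in $SL_n$. It is classical that a proper algebraic subgroup of $SL_n(\CC)$ has codimension at least $n-1$. The first claim follows by induction. For $n=2$ the dimension never drops, which gives the second claim.
\qed

For the rest of this section, suppose that $G$ is large and that the system \eqref{af} has invariants $\gamma$ and level at most $n-2$. Fix a corresponding tower and put
\begin{displaymath}
\cL=\cF_m(Y),\qquad \cI=\{f\in\cL:\ Df=0\}.
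\end{displaymath}
By Lemma~\ref{persist}, the maps $\sigma_g$ and $\delta_N$ act on $\cL$ for all $g\in SL_n(\CC)$ and $N\in\fsl_n(\CC)$. Since $a$ and $R$ have entries in $\cF_m$, these maps commute with $D$, and the matrix $X=RY^{-1}$ satisfies $\sigma_gX=Xg$ and $\delta_NX=XN$. In terms of derivations of $\cL$, the last equality reads
\begin{equation}\label{dX}
[\delta_N,X_v]=X_{Nv},\qquad v\in\CC^n .
\end{equation}
The field $\cI$ of first integrals is preserved by $X_j$, $\sigma_g$ and $\delta_N$, because they all commute with $D$.

The derivation $\delta_N$ annihilates the coordinates $t,x$, so it is not a vector field unless $N=0$. The next lemma says that on first integrals it nevertheless acts as a vector field.

\begin{lem}\label{key}
Let $f=(f_1,\ldots,f_p)\in\cI^p$ and $N\in\fsl_n(\CC)$. Then $\delta_Nf$ is a linear combination of $X_1f,\ldots,X_nf$ with coefficients in $\cL$.
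\end{lem}

\emph{Proof.} Let $\Omega$ be the space of K\"ahler differentials of $\cL$ over $\cK$. It is the vector space over $\cL$ generated by symbols $\dd h$, $h\in\cL$, subject only to additivity, the Leibniz rule and $\dd\cK=0$. Each derivation $\partial$ of $\cL$ that vanishes on $\cK$ defines a linear functional on $\Omega$ by $\langle\dd h,\partial\rangle=\partial h$. Since $\partial_t$ and $\sigma_g$ preserve $\cK$, the formulas
\begin{displaymath}
\nabla(h\,\dd\tilde h)=(\partial_th)\,\dd\tilde h+h\,\dd(\partial_t\tilde h),\qquad
\sigma_g(h\,\dd\tilde h)=(\sigma_gh)\,\dd(\sigma_g\tilde h)
\end{displaymath}
define additive maps of $\Omega$; for $\nabla$ see \cite{Ax,Ros}. Call a subspace of $\Omega$ \emph{stable} if it is preserved by $\nabla$ and by all $\sigma_g$, $g\in SL_n(\CC)$.

Let $P\subset\Omega$ consist of all finite sums
\begin{equation}\label{eta}
\eta=\sum_ih_i\,\dd f_i,\quad h_i\in\cL,\ f_i\in\cI,\quad\mbox{with}\quad
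\sum_ih_iX_jf_i=0,\ \ j=1,\ldots,n .
\end{equation}
As $X$ is nonsingular, the last condition says that $\langle\eta,\partial_{x_l}\rangle=0$ for all $l$. For such $\eta$ set
\begin{displaymath}
\psi(\eta)(N)=\sum_ih_i\,\delta_Nf_i .
\end{displaymath}
It is enough to prove that $\psi=0$. Indeed, every linear form on $\cL^p$ that vanishes on $X_1f,\ldots,X_nf$ then vanishes on $\delta_Nf$.

\emph{Step 1: $\psi$ is well defined.} By the observation above, applied to $D$, the fields $\cI$ and $\cK$ are linearly disjoint over $\CC$. Hence $\delta_N|_{\cI}\otimes\mathrm{id}$ is a derivation of the subring $\cI\otimes_{\CC}\cK\subset\cL$. In characteristic zero it extends to a derivation $\widetilde\delta_N$ of $\cL$. This extension vanishes on $\cK$, and $\psi(\eta)(N)=\langle\eta,\widetilde\delta_N\rangle$. So $\psi(\eta)$ does not depend on the representation \eqref{eta}. We obtain an $\cL$-linear map
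\begin{displaymath}
\psi:P\to\cH,\qquad \cH=\mathrm{Hom}_{\CC}(\fsl_n(\CC),\cL)\cong\cL^{n^2-1}.
\end{displaymath}

\emph{Step 2: $P$ is stable, and}
\begin{equation}\label{inter}
\psi(\nabla\eta)(N)=\partial_t\big(\psi(\eta)(N)\big),\qquad
\psi(\sigma_g\eta)(N)=\sigma_g\big(\psi(\eta)(g^{-1}Ng)\big).
\end{equation}
The assertions about $\sigma_g$ hold because $\sigma_g$ preserves $\cI$, commutes with $\partial_{x_l}$, and satisfies $\delta_N\sigma_g=\sigma_g\delta_{g^{-1}Ng}$.

For $\nabla$, write $a=\sum_jc_jX_j$ with $c_j\in\cL$. On $\cI$ we have $\partial_t=-\sum_jc_jX_j$. Substitute this into the definition of $\nabla\eta$. The coefficient of $\dd c_j$ is $-\sum_ih_iX_jf_i=0$, so
\begin{displaymath}
\nabla\eta=\sum_i(\partial_th_i)\,\dd f_i-\sum_{i,j}h_ic_j\,\dd(X_jf_i).
\end{displaymath}
Here $X_jf_i\in\cI$, and $\langle\nabla\eta,\partial_{x_l}\rangle=\partial_t\langle\eta,\partial_{x_l}\rangle=0$. Thus $\nabla\eta\in P$. By \eqref{dX},
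\begin{displaymath}
\psi(\nabla\eta)(N)=\sum_i(\partial_th_i)\,\delta_Nf_i-\sum_{i,j}h_ic_jX_j\delta_Nf_i-\sum_jc_j\sum_ih_iX_{Ne_j}f_i .
\end{displaymath}
The last term vanishes by \eqref{eta}. Since $\delta_Nf_i\in\cI$, the middle term, with its sign, equals $\sum_ih_i\partial_t\delta_Nf_i$. This proves \eqref{inter}.

\emph{Step 3: if $P'\subset P$ is stable, then $W=\psi(P')$ is $0$ or $\cH$.} By \eqref{inter}, the subspace $W\subset\cL^{n^2-1}$ is preserved by the componentwise derivative $\partial_t$. Take the basis of $W$ in reduced echelon form. The derivative of a basis vector lies in $W$ and vanishes in all pivot positions, so it is zero. Therefore the basis vectors have entries in $\cM$, and these entries are fixed by all $\sigma_g$.

The second equality in \eqref{inter} now shows that, for each basis vector $\phi$, the map $N\mapsto\phi(g^{-1}Ng)$ lies in $W$. So $W$ is invariant under the matrices of the coadjoint representation of $SL_n(\CC)$. This representation is irreducible, and by Burnside's theorem its matrices span the full matrix algebra. The claim follows.

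\emph{Step 4: $\psi=0$.} Let $\Omega'\subset\Omega''$ be stable subspaces of $\Omega$ with $\dim(\Omega''/\Omega')<n^2-1$, and suppose that $\psi$ vanishes on $P\cap\Omega'$. Then $\psi(P\cap\Omega'')$ has dimension less than $n^2-1$, so it is zero by Step~3. We apply this implication repeatedly.

Let $\Omega_i$ be the span of $\dd\cF_i$ over $\cL$. It is stable, since $\cF_i$ is closed under $\partial_t$ and is fixed by $\sigma_g$. The space $\Omega_0$ is spanned by the elements $\dd h$ with $h\in\cM$. Each of them is annihilated by $\nabla$ and fixed by $\sigma_g$, so any finite set of them spans a stable subspace. Starting from zero and adding these elements one at a time, we find that $\psi$ vanishes on $P\cap\Omega_0$.

Next, $\Omega_i/\Omega_{i-1}$ is spanned by the differentials of a transcendence basis of $\cF_i$ over $\cF_{i-1}$, so its dimension is at most $n-2$. By induction, $\psi$ vanishes on $P\cap\Omega_m$. Finally, $\Omega_m=\Omega$ because $\cL=\cF_m\cK$.
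\qed

\section{Conditions for completeness of the invariants}\label{main}

We apply Lemma~\ref{key} to the structure tensor and its derivatives along the frame, which are the basic invariants in Cartan's equivalence method. The lemma makes the frame behave as if it had $\fsl_n$ as an algebra of symmetries, and for $n\geq3$ only a commuting frame can do so.

\begin{thm}[On linearizability without commutation conditions]\label{T1}
Let the system \eqref{af} of class $C^\infty$ have invariants $\gamma$ whose Galois group $G$ is large. If its level at $(t_0,x_0)$ is at most $n-2$, then the brackets in \eqref{comm} vanish at this point with all their derivatives. If, in addition, the system is analytic, or has level at most $n-2$ at all nearby points, then it is linearizable near $(t_0,x_0)$.
\end{thm}

\emph{Proof.} We show that $T=0$ in the field $\cL$. This gives the first assertion, and the second then follows from Lemma~\ref{frame}.

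Let $\cA$ be an algebraic closure of $\cL$ and let $V=\cA^n$. The derivations $X_j$ extend uniquely to $\cA$, and \eqref{T} remains valid. For a tensor $\Phi$ on $V$ and $v\in V$, put $X_v\Phi=\sum_jv_jX_j\Phi$, where $X_j$ acts on the components of $\Phi$. Let $\Phi'$ be the tensor $v\mapsto X_v\Phi$. We write $N\cdot\Phi$ for the usual action of $N\in\fsl(V)$ on tensors. In particular,
\begin{equation}\label{act}
(N\cdot\Phi')(v)=N\cdot(X_v\Phi)-X_{Nv}\Phi .
\end{equation}

Take the commutator of $\delta_N$ with both sides of \eqref{T} and use \eqref{dX}. For $N\in\fsl_n(\CC)$ and $v,w\in\CC^n$ this gives
\begin{displaymath}
(\delta_NT)(v,w)=T(Nv,w)+T(v,Nw)-NT(v,w),
\end{displaymath}
that is, $\delta_NT=-N\cdot T$. By \eqref{dX} and \eqref{act}, also $\delta_NT'=-N\cdot T'$.

All components of $T$ and $T'$ belong to $\cI$. Apply Lemma~\ref{key} to the list of these components and extend the result $\cA$-linearly in $N$. We find that for every $N\in\fsl(V)$ there is $v\in V$ such that
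\begin{equation}\label{sym}
N\cdot\Phi=X_v\Phi,\qquad N\cdot\Phi'=X_v\Phi'
\end{equation}
for $\Phi=T$. The same then holds for the image $\Phi$ of $T$ under any $SL_n$-equivariant linear map with constant coefficients. For each such $\Phi$ we draw two conclusions.

(i) The space $\fsl(V)\cdot\Phi$ has dimension at most $n$. Its dimension equals that of the $SL(V)$-orbit of $\Phi$.

(ii) If this dimension is $n$, then the map $v\mapsto X_v\Phi$ is injective. In that case $N\cdot\Phi=0$ forces $v=0$ in \eqref{sym}, and hence $N\cdot\Phi'=0$.

Consider the covector $\tau(w)=\operatorname{tr}T(w,\cdot)$ and the bilinear form $B=\tau'$, so that $B(v,w)=(X_v\tau)(w)$. If $\tau\ne0$, then $\fsl(V)\cdot\tau=V^*$, so (ii) applies and $B$ is nondegenerate.

\emph{The case $n=2$.} Here $T(v,w)=\tau(v)w-\tau(w)v$. Suppose that $\tau\neq0$. As $N$ runs over $\fsl(V)$, the vector $v$ in \eqref{sym} for $\Phi=\tau$ runs over all of $V$. From $X_vB=N\cdot B=-N^\top B-BN$ we get $X_v\det B=-2\operatorname{tr}N\,\det B=0$. Also $D\det B=0$. Hence $\det B$ is a nonzero complex constant. But by Lemma~\ref{persist} the automorphism $\sigma_g$ with $g=2I$ acts on $\cL$. It multiplies $X$ and $T$ by $2$, $B$ by $4$, and $\det B$ by $16$. This is a contradiction, so $T=0$.

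\emph{The trace vanishes for $n\ge3$.} Suppose that $\tau\ne0$, and choose $e\ne0$ with $\tau(e)=0$. Let $\ell\ne0$ be any covector with $\ell(e)=0$. The operator $Nv=\ell(v)e$ is traceless and $N\cdot\tau=0$. By (ii), $N\cdot B=0$, which means that
\begin{displaymath}
\ell(v)B(e,w)+\ell(w)B(v,e)=0,\qquad v,w\in V.
\end{displaymath}
Thus $B(e,\cdot)$ is a multiple of $\ell$. For $n\ge3$ there are two independent choices of $\ell$, so $B(e,\cdot)=0$. This contradicts the nondegeneracy of $B$. Therefore $\tau=0$.

\emph{The case $n\ge4$.} The traceless tensors in $V\otimes\Lambda^2V^*$ form an irreducible $SL(V)$-module with highest vector $e_1\otimes(e_{n-1}^*\wedge e_n^*)$. By the Borel fixed point theorem, the closure of every orbit in the projectivization of this module contains the orbit of the highest line. The latter is the variety of flags $V_1\subset V_{n-2}\subset V$ with $\dim V_i=i$, and its dimension is
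\begin{displaymath}
2(n-2)+(n-3)=3n-7>n .
\end{displaymath}
So every nonzero traceless tensor has an orbit of dimension greater than $n$. By (i), $T=0$.

\emph{The case $n=3$.} A traceless tensor has the form $T(v,w)=S(v\times w)$ with a symmetric matrix $S$, on which $\fsl_3$ acts by $N\cdot S=NS+SN^\top$. The orbit of $S$ has dimension $5$ if $S$ has rank $2$ or $3$, and dimension $3$ if $S$ has rank $1$. Suppose that $T\ne0$. By (i), $S=ss^\top$ for a nonzero $s\in V$, and (ii) applies to $S$.

Define a matrix $C$ by $Cv=X_vs$. Then $X_vS=(Cv)s^\top+s(Cv)^\top$, and $C$ is nonsingular by (ii). If $N$ is traceless and $Ns=0$, then (ii) and \eqref{act} give
\begin{displaymath}
\big((NC-CN)v\big)s^\top+s\big((NC-CN)v\big)^\top=0,\qquad v\in V,
\end{displaymath}
so $NC=CN$. For any $e\ne0$, choose a covector $\ell\neq0$ with $\ell(e)=\ell(s)=0$ and take $Nv=\ell(v)e$. We see that $e$ is an eigenvector of $C$. Hence $C=\kappa I$ with $\kappa\ne0$, that is, $X_js=\kappa e_j$. Applying both sides of \eqref{T} to $s$, we obtain
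\begin{displaymath}
\kappa\,T(e_i,e_j)=(X_i\kappa)e_j-(X_j\kappa)e_i .
\end{displaymath}
Taking the trace gives $2X_i\kappa=\kappa\,\tau(e_i)=0$ for all $i$. Then $T=0$, a contradiction.
\qed

Together with Remark~\ref{elem}, the theorem gives a test with no commutation conditions.

\begin{cor}\label{C1}
Let $n\ge3$, and let the system \eqref{af} be polynomial in $t$ with coefficients smooth in $x$, or, more generally, elementary. If it has invariants $\gamma$ with $G\supseteq SL_n(\CC)$, then it satisfies \eqref{comm} and is linearizable near every point of $J\times Q$.
\end{cor}

Neither the bound on the level nor the assumption on $G$ in Theorem~\ref{T1} can be weakened, and this is so for each $\gamma$ separately.

\begin{thm}[On the least level of a counterexample]\label{T2}
Let $n\ge2$, let $\gamma$ be real analytic on $J$, and let $t_0\in J$. Near some point $(t_0,x_0)$ there is a real analytic system that has invariants $\gamma$, has level at most $n-1$ at this point, and is not linearizable near it. Such a system of level at most $n-2$ exists if and only if $G$ is not large.
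\end{thm}

\emph{Proof.} For large $G$, level $n-2$ is excluded by Theorem~\ref{T1}. It remains to construct the examples. Let $\Theta(\xi)$ be a nonsingular real analytic matrix. By Lemma~\ref{frame}, the system $\dot\xi=\Theta(\xi)y(t)u$ has invariants $\gamma$, and it is linearizable only if the fields $X_v=\Theta(\xi)v$, $v\in\R^n$, commute. The substitution $\xi=Y(t)x$ turns it into
\begin{equation}\label{model}
\dot x=-\Gamma(t)x+Y^{-1}\Theta(Yx)Ye_1\,u .
\end{equation}
We shall use two choices of $\Theta$. To compute levels, note that by (G1) a differential field $\cK_1$ between $\cK_0$ and $\cK$ satisfies
\begin{equation}\label{orb}
\trdeg(\cK_1/\cK_0)=\dim G-\dim G(\cK_1).
\end{equation}
Complex conjugation of Taylor coefficients preserves $\cK_0$, so the conjugate field $\overline{\cK}_1$ has the same transcendence degree. The tower $\cF_0\subset\cF_0\cK_1\subset\cF_0\cK_1\overline{\cK}_1$ shows that the number \eqref{orb} bounds the level of any system with components in $\cF_0\cK_1\overline{\cK}_1$.

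\emph{The first family.} Let $p$ be a nonzero complex row vector. On the set $p\xi\ne0$ put
\begin{displaymath}
X_v=v+\lambda_v\,\xi,\qquad \lambda_v=\partial_v\log|p\xi|=\mathrm{Re}\,\frac{pv}{p\xi}.
\end{displaymath}
Then $\det\Theta=2$. Since $\partial_w\lambda_v=\partial_v\lambda_w$ and $\lambda_v$ is homogeneous of degree $-1$, we have $[X_v,X_w]=\lambda_wv-\lambda_vw$. At a given point $\xi$ this is nonzero for $w=\xi$ and any $v$ not proportional to $\xi$. With $q(t)=pY(t)$, the system \eqref{model} becomes
\begin{equation}\label{ex1}
\dot x=-\Gamma(t)x+\Big(e_1+\Big(\mathrm{Re}\,\frac{q_1(t)}{q(t)x}\Big)x\Big)u .
\end{equation}
We consider it near a point $(t_0,x_0)$ with $px_0\ne0$.

Let $\cK_1$ be generated over $\cK_0$ by the ratios of the components of $q$ to a fixed nonzero component. It is a differential field, because $\dot q=q\Gamma$. The group $G(\cK_1)$ is the stabilizer in $G$ of the line spanned by $p$. By \eqref{orb}, the level of \eqref{ex1} is at most the dimension of the orbit of this line in the projective space $\mathbb P^{n-1}$. In particular, it is at most $n-1$.

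Let $G^0$ be the identity component of $G$. If $G^0$ is not transitive on $\mathbb P^{n-1}$, then some orbit is not open, and for a suitable $p$ the level is at most $n-2$.

\emph{The second family.} Suppose that $G^0$ is transitive on $\mathbb P^{n-1}$ but $G$ is not large. We use the classification of transitive groups on projective spaces \cite{On}: a connected algebraic subgroup of $GL_n(\CC)$ that is transitive on $\mathbb P^{n-1}$ has commutator subgroup $SL_n$ or, for even $n$, a conjugate of $Sp_n$. Hence either $n\ge4$ and $G^0$ preserves a nonzero skew form up to scalar factors, or $n=2$, $G^0=SL_2$, and $G^0$ preserves such a form exactly. Let $M_0$ be the matrix of this form, scaled so that $\mathrm{Re}\,M_0\ne0$. Put
\begin{displaymath}
\omega(v,w)=v^\top(\mathrm{Re}\,M_0)w,\qquad X_v=v+\omega(\xi,v)\,\xi .
\end{displaymath}
Then $\det\Theta=1$ and
\begin{displaymath}
[X_v,X_w]=2\omega(v,w)\xi+\omega(\xi,w)v-\omega(\xi,v)w .
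\end{displaymath}
This field is linear in $\xi$ and equals $3\omega(v,w)v$ at $\xi=v$. So, if $\omega(v,w)\ne0$, it does not vanish identically on any open set. With $M(t)=Y^\top M_0Y$, the system \eqref{model} becomes
\begin{equation}\label{ex2}
\dot x=-\Gamma(t)x+\big(e_1+(x^\top\mathrm{Re}\,M(t)\,e_1)\,x\big)u .
\end{equation}

The entries of $M$ generate a differential field $\cK_1$ over $\cK_0$, because $\dot M=\Gamma^\top M+M\Gamma$. The group $G(\cK_1)$ is the stabilizer of the form $M_0$. By \eqref{orb}, the level of \eqref{ex2} is at most $1$ if $n\ge4$, and is $0$ if $n=2$. In both cases it is at most $n-2$.
\qed

\begin{ex}\label{airy}\rm
Let $\gamma=(t,0,\ldots,0)^\top$. Then \eqref{inv} says that $\det R\neq0$ and
\begin{equation}\label{tb}
\RR^nb=t\,b ,
\end{equation}
and \eqref{ode} is the generalized Airy equation $w^{(n)}=tw$. For odd $n\ge3$ its Galois group over $\CC(t)$ is $SL_n(\CC)$ \cite{Katz}. By Corollary~\ref{C1}, every elementary system with $\det R\ne0$ that satisfies \eqref{tb} is locally linearizable.

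For even $n$, the constant skew matrix with entries $M_{i,n+1-i}=(-1)^{i-1}$, and zeros elsewhere, satisfies $\Gamma^\top M+M\Gamma=0$. Taking it as $M_0$ in \eqref{ex2}, we get the polynomial system
\begin{displaymath}
\dot x_1=-tx_n+(1-x_1x_n)u,\qquad \dot x_i=-x_{i-1}-x_ix_nu,\quad i=2,\ldots,n .
\end{displaymath}
It satisfies \eqref{tb}, has $\det R=1$, and is not linearizable near any point. For $n=2$ this is easy to check directly:
\begin{displaymath}
b=\begin{pmatrix}1-x_1x_2\\-x_2^2\end{pmatrix},\quad
\RR b=\begin{pmatrix}x_1^2\\1+x_1x_2\end{pmatrix},\quad
\RR^2b=tb,\quad [b,\RR b]=3x .
\end{displaymath}
Thus, for polynomial systems with $\det R\ne0$, the identity \eqref{tb} implies local linearizability exactly when $n$ is odd.
\end{ex}

\begin{rem}\label{generic}\rm
Large groups are typical. Fix $d\ge1$ and consider linear systems $\dot z=(A_0+tA_1+\cdots+t^dA_d)z+\beta u$ with a constant vector $\beta$. For almost all real coefficients, $\det R\not\equiv0$, the invariants are rational, and $G=GL_n(\CC)$.

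Indeed, $RY^{-1}$ is a fundamental matrix of the homogeneous system. Hence $G=GL_n$ exactly when the entries of the fundamental matrix $Z$ with $Z(0)=I$ are algebraically independent over $\CC(t)$. The Taylor coefficients of $Z$ are polynomials in the entries of the $A_i$. So the existence of a polynomial relation of a given degree between $t$ and $Z$ is a Zariski closed condition on the $A_i$, and it suffices to find one complex choice with no relation. By \cite{MS}, there are $A_0,A_1\in\fsl_n(\CC)$ for which $\dot Z=(A_0+tA_1)Z$ has Galois group $SL_n$ over $\CC(t)$. This group has no nontrivial abelian quotient, so it is unchanged over $\CC(t,e^t)$. Since $\det(e^tZ)=e^{nt}$, the entries of $e^tZ$ generate a field of transcendence degree $n^2$ over $\CC(t)$. Thus $A_0+I$, $A_1$ is the required choice.
\end{rem}

\section{The number of commutation conditions}\label{count}

We now drop the restriction on the level. By a \emph{bracket identity} we mean an equality $E=0$, where $E$ is a finite linear combination of iterated Lie brackets of length at least two in the fields $\RR^jb$, $j\ge0$. The coefficients are fixed real polynomials in $t$.

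\begin{thm}[On the number of bracket identities]\label{T3}
Let $n\ge2$ and $\mu=\lfloor n/2\rfloor$.

(i) For a $C^\infty$ system with invariants $\gamma$, the conditions \eqref{comm} follow from the $\mu$ identities $[b,\RR^{2j-1}b]=0$, $j=1,\ldots,\mu$.

(ii) If, moreover, $G\supseteq SL_n(\CC)$, they follow from the single identity $[b,\RR b]=0$.

(iii) For every list of fewer than $\mu$ bracket identities there is a system, polynomial in $(t,x)$, that satisfies them all and, near some point, has rational invariants $\gamma(t)$ but is not linearizable.
\end{thm}

By Theorem~\ref{T2}, the identity in (ii) cannot be omitted.

\emph{Proof.} (i) We begin with the argument known from the autonomous case \cite[Ch.~5]{NS}. Put $C_{j,l}=[\RR^jb,\RR^lb]$. The Jacobi identity gives
\begin{equation}\label{jac}
\RR C_{j,l}=C_{j+1,l}+C_{j,l+1}.
\end{equation}
If all $C_{j,l}$ with $j+l=d-1$ vanish, then $C_{j,d-j}=(-1)^jC_{0,d}$. For even $d$ these fields vanish because $C_{d/2,d/2}=0$, and for odd $d\le n-1$ they vanish by assumption. By induction, $C_{0,l}=0$ for $l\le n-1$.

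Now we use the invariants. By \eqref{inv}, every $\RR^lb$ is a combination of $b,\ldots,\RR^{n-1}b$ with coefficients depending on $t$ only. Hence $C_{0,l}=0$ for all $l$. Induction on $j$ in \eqref{jac} then gives $C_{j,l}=0$ for all $j,l$.

(ii) Take any point $(t_0,x_0)$. Along the trajectory of $\dot x=a(t,x)$ through it, the skew matrices $T^l=(T^l_{ij})$ are constant. Since $b=XYe_1$ and $\RR b=XYe_2$, the identity $[b,\RR b]=0$ gives $(Ye_1)^\top T^l\,Ye_2=0$. This is a relation in $\cK$ with constant coefficients. Apply $\sigma_{g^{-1}}$ and set $t=t_0$. We get $(ge_1)^\top T^lge_2=0$ for all $g\in SL_n(\CC)$, so $T(t_0,x_0)=0$.

(iii) For real polynomials $q_1,\ldots,q_\mu$ of degree less than $d$, put
\begin{displaymath}
H(t,s)=\sum_{i=1}^{\mu}\big(t^{i-1}q_i(s)-s^{i-1}q_i(t)\big).
\end{displaymath}
For each identity in the list, let $\sum_{j,l}\rho_{jl}(t)C_{j,l}$ be its part formed by brackets of length two, and impose the condition
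\begin{equation}\label{ker}
\sum_{j,l}\rho_{jl}(t)\,\partial_t^j\partial_s^lH(t,s)\big|_{s=t}\equiv0 .
\end{equation}
Let $d_0$ bound the degrees of all $\rho_{jl}$. The conditions \eqref{ker} amount to at most $(\mu-1)(d+\mu+d_0)$ homogeneous linear equations for the $\mu d$ coefficients of the $q_i$. For large $d$ the space of solutions has dimension greater than $\mu^2$, so it contains a solution with $\deg q_i\ge\mu$ for some $i$. For this solution $H$ contains a term of degree at least $\mu$ in $s$, and therefore $H\neq0$.

Since $2\mu\le n$, we can choose linearly independent polynomials $y_1,\ldots,y_n$ whose span contains all $t^{i-1}$ and $q_i$, $i=1,\ldots,\mu$. Then $H(t,s)=\sum_{i,j}c_{ij}y_i(t)y_j(s)$ with a nonzero skew matrix $(c_{ij})$. Define
\begin{displaymath}
X_j=\partial_{x_j}+\Big(\sum_{i<j}c_{ij}x_i\Big)\partial_{x_n},\qquad
a=0,\qquad b=\sum_{j=1}^ny_j(t)X_j .
\end{displaymath}
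The coefficients of these fields do not involve $x_n$. Hence $[X_i,X_j]=c_{ij}\partial_{x_n}$, and all longer brackets vanish. It follows that
\begin{displaymath}
C_{j,l}=\partial_t^j\partial_s^lH(t,s)\big|_{s=t}\,\partial_{x_n},
\end{displaymath}
and by \eqref{ker} the system satisfies every identity in the list.

Choose $t_0$ at which the Wronskian of $y_1,\ldots,y_n$ is nonzero. The fields $X_j$ are independent near $x=0$. So, near $(t_0,0)$, the system has rational invariants, namely the coefficients of the equation \eqref{ode} with solutions $y_1,\ldots,y_n$. The fields $X_j$ do not commute, and by Lemma~\ref{frame} the system is not linearizable.
\qed

\end{document}
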